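# Second-Order Asymptotics of Learning with Deep Structured Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** The test error of ridge regression on a Lipschitz feature map is known to lie within about $n^{-1/2}$ of a deterministic value that depends only on second moments of the data. We compute the term of order $n^{-1/2}$. It is a Gaussian variable with explicit mean and variance, and the remainder is $n^{-1+o(1)}$ unless that variance degenerates. The features need only have concentrated quadratic forms, and the labels only bounded moments. No centering is required, and the penalty may vanish. Beyond second moments, the expansion depends on exactly two scalars. For deep networks with arbitrary bounded weights, both are negligible when the target readout is typical. A single-neuron target can make both of order one, and then Gaussian equivalence fails at order $n^{-1/2}$, even in expectation.

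## 1 Introduction

Freezing the hidden layers of a network and fitting its readout by ridge regression gives a model of non-linear learning that can be solved in high dimension. Schröder, Dmitriev, Cui and Loureiro [1] solved it for centered Lipschitz feature maps and misspecified Lipschitz targets. For a fixed penalty, and a sample size $n$ proportional to the number of features, they proved
$$\mathcal E_{\rm gen}=\mathcal E^{\rm rmt}_{\rm gen}+O_\prec(n^{-1/2}).\tag{1}$$
The leading term involves only second moments, so it coincides with that of the Gaussian covariate model [2].

The error in (1) cannot simply be bounded better, because the test error fluctuates on that scale. To go further one has to compute it. This also decides whether a network and its Gaussian model remain equivalent at the resolution of a single training run. The difficulty is that deep features have non-linearly dependent coordinates, whose higher moments have no known structure when the weights are arbitrary.

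This paper determines the error term in (1). Its **main contributions** are:

- We prove $\mathcal E_{\rm gen}=\mathcal E^{\rm rmt}_{\rm gen}+(\beta+\sigma\xi)/\sqrt n+O_\prec(1/n)$, with $\xi$ standard Gaussian and $\beta,\sigma$ in closed form, whenever $\sigma$ is of order one. This covers all non-degenerate models in the proportional regime of [1], and the exponent of the remainder is optimal. For arbitrary $\sigma$ the remainder is $O_\prec(n^{-3/4})$.
- We weaken the hypotheses of [1]. Features may be uncentered, labels may be discontinuous or heteroskedastic, and the penalty may be zero. Under our assumptions the constants do not depend on the number of features, their spectrum or the penalty.
- We give a necessary and sufficient condition for Gaussian equivalence at order $n^{-1/2}$. It holds for all deep structured networks with a typical target readout, and fails for an explicit one-layer ReLU model.

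### Related works

**Deterministic equivalents –** The leading term is known for linear models [3, 4] and random features [5]. Dimension-free versions, with relative error about $n^{-1/2}$, were obtained in [6, 7, 8]. Anisotropic local laws for features with dependent coordinates were proved in [9], and under concentration of quadratic forms alone in [10]. These works bound the term of order $n^{-1/2}$ without identifying it.

**Fluctuations –** For independent entries, central limit theorems for resolvent bilinear forms go back to [11, 12]. The closest earlier result on the test error is that of Li, Xie and Wang [13]. They prove central limit theorems for the noise-averaged risk of minimum-norm least squares, with independent entries, a well-specified target, and identity covariance when $p>n$. Subsampled ridge estimators are studied in [14]. For dependent coordinates, fluctuations of linear spectral statistics and of extreme eigenvalues are treated in [15, 16]. Like those papers, we view the fourth cumulant as a bilinear form on matrices.

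**Gaussian equivalence –** Leading-order equivalence is proved in [17, 18], and its leading-order failure under quadratic scaling in [19]. The failure found here occurs in models where leading-order equivalence holds.

## 2 Setting

Let $(x_i,y_i)_{i\le n}$ be independent copies of $(x,y)\in\mathbb R^p\times\mathbb R$, where $x=\varphi(\mathsf x)$ is the image of an input $\mathsf x$ under a fixed feature map. The readout and its test error are
$$\hat\theta=\arg\min_\theta\frac1n\sum_{i}(y_i-\theta^\top x_i)^2+\lambda|\theta|^2,\qquad \mathcal E_{\rm gen}=R(\hat\theta),\qquad R(\theta)=\mathbb E(y-\theta^\top x)^2.\tag{2}$$
Put $\Omega=\mathbb E\,xx^\top$ and $\phi=\mathbb E\,xy$. After restricting to its range, we take $\Omega$ to be invertible. For $\lambda>0$ let $\kappa>0$ be the unique solution of
$$1-\lambda/\kappa=n^{-1}\operatorname{Tr}\Omega(\Omega+\kappa)^{-1}.$$
It increases with $\lambda$. At $\lambda=0$ we define $\hat\theta$ and $\kappa$ as limits. Set
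$$z=(\Omega+\kappa)^{-1/2}x,\qquad T=\mathbb E\,zz^\top,\qquad \gamma_k=n^{-1}\operatorname{Tr}T^k,\qquad \gamma=\gamma_2,$$
so that $T\preceq I$ and $0<\gamma_k\le\gamma_1\le1$. The labels enter through three scalar random variables,
$$\bar r=y-z^\top\mathbb E[zy],\qquad \bar s=z^\top\mathbb E[z\bar r],\qquad \bar h=\gamma\bar r-2\bar s .$$
The first is the residual of population ridge regression with penalty $\kappa$. Fix constants $\delta>0$ and $(K_q)_{q\ge2}$.

**Assumption 2.1 (Labels).** $\|\bar r\|_{L^q}\le K_q$ for all $q$.

**Assumption 2.2 (Data and features).** For all $q$ and all deterministic matrices $A$,
$$\|z^\top Az-\operatorname{Tr}TA\|_{L^q}\le K_q\min\{\|A\|_F,\sqrt n\,\|A\|\}.$$

**Assumption 2.3 (Distance from the interpolation peak).** $\gamma\le1-\delta$.

**Definition 2.4 (Lipschitz feature model).** A random vector is *Lipschitz-concentrated* if every 1-Lipschitz function $f$ of it satisfies $\mathbb P(|f-\mathbb Ef|>t)\le2e^{-t^2/C}$. We speak of a *Lipschitz feature model* if $x$ is Lipschitz-concentrated, $p\le Cn$, and either

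- (a) $\lambda\ge1/C$, or
- (b) $\lambda\ge0$, $\Omega\succeq I/C$ and $|p/n-1|\ge1/C$.

The main examples are the deep structured features of [1], namely $\varphi(\mathsf x)=\varphi_L(W_L\cdots\varphi_1(W_1\mathsf x))$ with fixed depth, Lipschitz activations, $\|W_l\|\le C$ and Gaussian input of bounded covariance. They are Lipschitz-concentrated by Gaussian concentration. Their mean is unrestricted here.

**Proposition 2.5.** *Lipschitz feature models satisfy Assumptions 2.2 and 2.3 for large $n$. Assumption 2.2 also holds, for every $p$, $\Omega$ and $\lambda$, if $\Omega^{-1/2}x$ is Lipschitz-concentrated. Given Assumption 2.2, bounded moments of $y$ imply Assumption 2.1.*

The proof is in Appendix B.

### Notation

We write $|a|$, $\|A\|$ and $\|A\|_F$ for the Euclidean, operator and Frobenius norms. An event holds *with overwhelming probability* (w.o.p.) if, for every $B$, it fails with probability at most $n^{-B}$ for large $n$. We write $X\prec Y$ or $X=O_\prec(Y)$ if $|X|\le n^\epsilon Y$ w.o.p. for every $\epsilon>0$. All estimates are uniform over models with the same constants in the assumptions.

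## 3 Test error to second order

Define
$$U=\frac1{1-\gamma},\qquad \eta=\gamma_3-\gamma^2,\qquad \nu=\gamma_4-2\gamma\gamma_3+\gamma^3,$$
$$\rho_0=\mathbb E\bar r^2,\qquad\rho_1=\mathbb E\bar r\bar h,\qquad\rho_2=\mathbb E\bar h^2 .$$
The second moments of $(x,y)$ determine
$$\mathcal E^{\rm rmt}_{\rm gen}=U\rho_0,\qquad \sigma_0^2=U^3(\rho_0\rho_2+\rho_1^2)+U^4(2\nu\rho_0^2-4\eta\rho_0\rho_1)+4U^5\eta^2\rho_0^2 .\tag{3}$$
Two further parameters involve fourth moments:
$$\beta=\frac U{\sqrt n}\Big[\operatorname{Cov}(\bar r^2,z^\top Tz)+2\operatorname{Cov}(\bar r\bar s-\gamma\bar r^2,|z|^2)\Big],\qquad \chi=\mathbb E\bar r^2\bar h^2-\rho_0\rho_2-2\rho_1^2.\tag{4}$$
Finally, put $\sigma^2=\sigma_0^2+U^2\chi$. By the assumptions and Cauchy–Schwarz, all these quantities are $O(1)$.

**Theorem 3.1.** *Let $\lambda\ge0$ and let Assumptions 2.1–2.3 hold. On an extension of the probability space there is $\xi\sim N(0,1)$ such that*
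$$\mathcal E_{\rm gen}=\mathcal E^{\rm rmt}_{\rm gen}+\frac{\beta+\sigma\xi}{\sqrt n}+O_\prec\Big(\frac1{n\max\{\sigma,n^{-1/4}\}}\Big).\tag{5}$$
*The variance satisfies*
$$\sigma^2\ge2\gamma\nu\,(\mathcal E^{\rm rmt}_{\rm gen})^2\ge2\gamma^4(1-\gamma_1)^2(\mathcal E^{\rm rmt}_{\rm gen})^2.\tag{6}$$
*If also $\|\mathcal E_{\rm gen}\|_{L^2}\le n^C$, then for every $\epsilon>0$, and whatever the size of $\sigma$,*
$$\mathbb E\,\mathcal E_{\rm gen}=\mathcal E^{\rm rmt}_{\rm gen}+\beta/\sqrt n+O(n^{-1+\epsilon}).\tag{7}$$

For $\sigma\ge1/C$, (5) implies a central limit theorem with Kolmogorov distance $O(n^{-1/2+\epsilon})$.

Noise that is i.i.d. across samples can be included in $y$. The model of [1] instead averages over a possibly correlated noise vector. There $n\asymp p$, $\lambda\asymp1$, and the clean label is $y=\theta_*^\top\varphi_*(\mathsf x)/\sqrt k$ with $\varphi_*(\mathsf x)\in\mathbb R^k$. Both feature maps are centered with bounded covariance, and their data matrices are Lipschitz-concentrated. The training labels are $y_i+\varepsilon_i$, where $\varepsilon$ is centered, independent of the inputs, and has covariance $\Sigma$. Test labels are clean.

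**Corollary 3.2.** *In this model, with $|\theta_*|^2\le Ck$ and $\|\Sigma\|\le C$,*
$$\mathbb E_\varepsilon\,\mathcal E_{\rm gen}=U\rho_0+\gamma U\,\frac{\operatorname{Tr}\Sigma}n+\frac{\beta+\sigma\xi}{\sqrt n}+O_\prec(n^{-3/4}),$$
*where $\rho_0,\beta,\sigma$ are computed from the clean labels. The remainder is $O_\prec(1/n)$ if $\operatorname{Tr}\Omega\ge n/C$ and $\mathbb Ey^2\ge1/C$.*

**Remark 3.3 (Relation to previous results).**

(a) The penalty of [1] is our $n\lambda/p$, and their $m$ is $p/(n\kappa)$. Since
$$\rho_0=\mathbb Ey^2-\phi^\top\big[(\Omega+\kappa)^{-1}+\kappa(\Omega+\kappa)^{-2}\big]\phi,$$
the first two terms in Corollary 3.2 are their formula. Bounding the third term gives back (1).

(b) If $\|\bar r\|_{L^q}\le K_q\|\bar r\|_{L^2}$, we may rescale $y$ so that $\rho_0=1$. Then (5) is an expansion in relative error, and supplies the next term for dimension-free equivalents of the kind proved in [6, 7].

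(c) Take $x\sim N(0,I)$, $\lambda=0$, $p>n$ and a noiseless linear target of unit norm. Then $\eta=\nu=\chi=0$ and $\sigma^2=2(n/p)^2(1-n/p)$, in agreement with [13].

**Remark 3.4 (The remainder is sharp).** Take $x\sim N(0,I)$, $\lambda=0$, $p=\gamma n$, and a linear target with unit Gaussian noise. Then $\mathcal E_{\rm gen}^{\rm rmt}=U$, $\beta=0$ and $\sigma^2=2\gamma U^3$. Here $\mathcal E_{\rm gen}-1$ is a ratio of independent chi-square variables with $p$ and $n-p+1$ degrees of freedom. Hence
$$\mathbb E\,\mathcal E_{\rm gen}-U=\frac{p}{(n-p)(n-p-1)}\asymp\frac1n.$$
Since $\|\mathcal E_{\rm gen}\|_{L^2}=O(1)$, the remainder in (5) cannot be $O_\prec(n^{-a})$ for any $a>1$.

### 3.1 Proof of Theorem 3.1

The complete proof is in Appendix A. It has four steps.

**Interpolation.** We start from population ridge regression and exchange the population risk for the samples, one at a time. This is a version of the martingale interpolation of Cheng and Montanari [6]. We follow the minimizer along with the resolvent.

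**Traces.** Normalized traces of resolvent powers follow a triangular system of differential equations. High powers control the norm of the resolvent, which is why no lower bound on $\lambda$ is needed.

**Conserved quantities.** The drift and variance of the test error involve fourth moments of the data in random directions. These directions move by order one during the interpolation, and the fourth-moment tensor is unknown. The main new ingredient, Lemma A.5, shows that the non-Gaussian parts of these moments nevertheless stay at their initial values, which give $\beta$ and $\chi$. It is a dynamical counterpart of the principle that most projections of a high-dimensional vector are Gaussian [20].

**Coupling.** What remains is a martingale with an explicit variance profile. We couple it to a Gaussian using the Cramér-type expansion of [21].

## 4 Gaussian equivalence at second order

Let $\mathcal E^{\rm G}_{\rm gen}$ be the test error when $(x,y)$ is replaced by the centered Gaussian vector with the same second moments.

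**Theorem 4.1.**

1. *Under Assumptions 2.1–2.3 with $\sigma_0\ge1/C$, the Kolmogorov distance between the laws of $\mathcal E_{\rm gen}$ and $\mathcal E^{\rm G}_{\rm gen}$ tends to zero if and only if $\beta\to0$ and $\chi\to0$.*
2. *Consider a Lipschitz feature model with $y=\theta_*^\top\varphi_*(\mathsf x)/\sqrt k$, where $k\asymp n$, $\varphi_*(\mathsf x)$ is centered, and $(\varphi_*(\mathsf x),x)$ is Lipschitz-concentrated. Draw $\theta_*\sim N(0,I_k)$ once. With respect to this draw, $|\beta|+|\chi|\prec n^{-1/2}$. When $\sigma_0\ge1/C$, the two test errors can be coupled, conditionally on $\theta_*$, so that $\mathcal E_{\rm gen}-\mathcal E^{\rm G}_{\rm gen}=O_\prec(1/n)$.*
3. *There is a model satisfying the assumptions of [1], with one layer of centered ReLU features and a single-neuron target, in which $\beta$ and $\chi$ have strictly positive limits. In this model $\mathbb E\,\mathcal E_{\rm gen}-\mathcal E^{\rm rmt}_{\rm gen}\asymp n^{-1/2}$.*

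### 4.1 Proof of Theorem 4.1

*Part 1.* The Gaussian model satisfies the assumptions by Proposition 2.5 and has the same quantities (3). By Wick's formula it has $\chi=0$ and $\beta=O(n^{-1/2})$. Take any subsequence along which $\beta,\chi,\sigma_0,U$ converge. After centering at $\mathcal E^{\rm rmt}_{\rm gen}$ and scaling by $\sqrt n$, the two test errors converge in law to $N(\beta,\sigma_0^2+U^2\chi)$ and $N(0,\sigma_0^2)$. The second limit has a continuous distribution function, so the Kolmogorov distance vanishes exactly when the limits agree.

*Part 2.* The vector $u=(\varphi_*(\mathsf x),z)$ is Lipschitz-concentrated, has dimension $O(n)$, and $|\mathbb Eu|\le1$. By the Hanson–Wright inequality in Appendix B it satisfies (A.1) below. We have $\bar r=\langle B_1\theta_*,u\rangle/\sqrt k$ and $\bar s=\langle B_2\theta_*,u\rangle/\sqrt k$ for deterministic matrices of bounded norm.

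Write $\theta_*=n^{-1/2}\sum_{l\le n}\mathsf g_l$ with independent standard Gaussian vectors $\mathsf g_l$. Consider the processes $j\mapsto B_i\sum_{l\le j}\mathsf g_l/\sqrt{nk}$. Stop them when $|\sum_{l\le j}\mathsf g_l|>n^\epsilon\sqrt{nk}$, which w.o.p. never happens. Their increments are centered, with norm of order $n^{-1/2}$ and projections of order $1/n$. They are therefore diffuse in the sense of Definition A.3, as are the constant matrices $0\oplus T$ and $0\oplus I$. Since the processes start at zero, Lemma A.5 gives $\chi\prec n^{-1/2}$ and $\sqrt n\beta\prec1$.

On the overwhelming event $|\theta_*|^2\le2k$, Theorem 3.1 applies to both models. Glue the two couplings along $\xi$ and use $|\sigma-\sigma_0|\le U^2|\chi|/\sigma_0$.

*Part 3.* Let $N$ be standard Gaussian, and let $\psi$ be the ReLU, shifted and scaled so that $\mathbb E\psi(N)=0$ and $\mathbb E\psi(N)^2=1$. Direct integration gives $\mathbb E[N\psi(N)^2]>0$. Choose a nonzero Lipschitz $f$ supported in $[1,2]$ with $\mathbb Ef(N)=\mathbb E[Nf(N)]=0$. Take $n=4p$, $\lambda=1$, $\mathsf x\sim N(0,I_p)$, and
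$$x=\psi(\mathsf x),\qquad y=f(\mathbf 1^\top\mathsf x/\sqrt p).$$
Then $T=\tau I$ for a constant $\tau\in(0,1)$, and $\gamma=\tau^2/4$.

The vector $p^{-1/2}(\mathbf 1^\top\mathsf x,\ \mathbf 1^\top x,\ |x|^2-p)$ is asymptotically Gaussian with bounded moments. By symmetry $|\phi|=|\mathbb E[y\,\mathbf 1^\top x]|/\sqrt p$, which tends to $|\mathbb E[N\psi(N)]\,\mathbb E[Nf(N)]|=0$. Hence $\bar r-y$ and $\bar s$ tend to zero in every $L^q$, and
$$\beta\to\tfrac12U\tau(\tau-2\gamma)\,\mathbb E[N\psi(N)^2]\,\mathbb E[Nf(N)^2],\qquad \chi\to\gamma^2\big(\mathbb Ef(N)^4-3(\mathbb Ef(N)^2)^2\big).$$
Every factor in the first limit is positive. The second is positive because $(\mathbb Ef(N)^2)^2\le\mathbb P(N\ge1)\,\mathbb Ef(N)^4$ and $\mathbb P(N\ge1)<1/3$. Finally $|\hat\theta|\le\sup|f|$, so $\mathcal E_{\rm gen}$ is bounded and (7) applies. ∎

### 4.2 Discussion of Theorem 4.1

The parameter $\chi$ is a fourth cumulant in two fixed directions, as in the theory for independent entries [12]. The shift $\beta$ measures whether samples with large residuals also have large leverage $|z|^2$. For independent entries and a linear target, the covariances in (4) are $O(1)$, so $\beta$ is negligible. Non-linear dependence can raise them to order $\sqrt n$.

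Part 2 applies to any two deep structured feature maps on a common Gaussian input, provided the target features are centered. The hidden weights may be deterministic, correlated across layers, or trained on independent data.

## 5 Concluding remarks

**Error bars –** When $\sigma\ge1/C$, the interval $\mathcal E^{\rm rmt}_{\rm gen}+(\beta\pm1.96\,\sigma)/\sqrt n$ contains the test error of a single training run with asymptotic probability about 95%. An interval computed from the Gaussian model can have both the wrong center and the wrong width.

**Limitations –** When $\sigma\to0$ our remainder lies between $n^{-1}$ and $n^{-3/4}$, and we do not claim that it is sharp. We assume independent samples and moments of all orders, and we exclude $\gamma\to1$. For general Lipschitz features we verify the assumptions only when $p\le Cn$, whereas [1] also gives a weaker first-order bound for slowly diverging $p/n$.

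## Appendix A: Second-order expansion

It suffices to treat $\lambda>0$. Indeed, suppose the assumptions hold at $\lambda=0$, and fix $n$. Raising $\lambda$ multiplies $z$ by a contraction and lowers $\gamma$. It changes $\bar r$ by a linear form in $z$ whose coefficients vanish as $\lambda\to0$. So the assumptions persist for small $\lambda$, with constants depending only on the original ones. Choose $\lambda$ so small that $\mathcal E^{\rm rmt}_{\rm gen},\beta,\sigma$ move by at most $1/n$, and that $\mathcal E_{\rm gen}$ does so outside an event of probability $e^{-n}$. Then (5), and the expansion (A.13) from which (7) is derived, transfer to $\lambda=0$. The bound (6) passes to the limit.

### The interpolation

Let $u=(\bar r,z)\in\mathbb R^{1+p}$, with samples $u_i$, and let $S=\mathbb E\,uu^\top$. Assumption 2.2 with $A$ of rank one bounds linear forms in $z$. Splitting matrices into blocks then gives
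$$\|\langle a,u\rangle\|_{L^q}\le C_q|a|,\qquad\|u^\top Au-\operatorname{Tr}SA\|_{L^q}\le C_q\min\{\|A\|_F,\sqrt n\|A\|\},\qquad\operatorname{Tr}S\le Cn.\tag{A.1}$$
In particular $\|S\|\le C$, $\|S\|_F\le C\sqrt n$ and $\||u|\|_{L^q}\le C_q\sqrt n$.

Parametrize $\theta=(\Omega+\kappa)^{-1}\phi-(\Omega+\kappa)^{-1/2}v$ and put $w=(1,v)$. Then
$$y-\theta^\top x=\langle w,u\rangle,\qquad R(\theta)=w^\top Sw,\qquad R(\theta)+\kappa|\theta|^2=|v|^2+\text{const}.$$
For $0\le j\le n$ let $w_j$ minimize
$$\mathcal L_j=|v|^2-\frac jn\,w^\top Sw+\sum_{i\le j}\omega_i\langle w,u_i\rangle^2 .$$
Its quadratic part in $v$ is $A_j=I-\frac jnT+\sum_{i\le j}\omega_iz_iz_i^\top$, which is positive definite because $\|T\|<1$. Put $H_j=0\oplus A_j^{-1}$. The positive weights are defined recursively by
$$D_j=\max\{n(1-\gamma_1)+u_{j+1}^\top H_ju_{j+1},\ n/2\},\qquad\omega_{j+1}^{-1}=D_j-u_{j+1}^\top H_ju_{j+1}.$$
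If the first entry always attains the maximum, then $\omega_i=\kappa/(n\lambda)$. In that case $\mathcal L_n$ is $\kappa/\lambda$ times the objective (2) plus a constant, and $\mathcal E_{\rm gen}=w_n^\top Sw_n$.

When analyzing one step we drop the index $j$. We write $u=u_{j+1}$, $r=\langle w,u\rangle$, $F^+=F_{j+1}$ and $\Delta F=F^+-F$, and set
$$t=j/n,\qquad \ell=1-\gamma t\ge\delta,\qquad\vartheta=t/\ell,\qquad\text{so that }d\vartheta/dt=\ell^{-2}.$$
Adding $w^\top Bw$ to the objective, with $B$ symmetric, multiplies both $H$ and the minimizer on the left by $(I+HB)^{-1}$. Applying this with $B=\omega uu^\top$ and then $B=-S/n$ gives
$$\tilde H=H-\frac{Huu^\top H}D,\quad\tilde w=w-\frac{rHu}D,\quad H^+=\Big(I-\frac{\tilde HS}n\Big)^{-1}\tilde H,\quad w^+=\Big(I-\frac{\tilde HS}n\Big)^{-1}\tilde w.\tag{A.2}$$
Note that $0\preceq\tilde H\preceq H$. With $M=H^{1/2}SH^{1/2}$ we have $I\preceq A_j+T\preceq(1+\|M\|)A_j$, so
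$$\|H\|\le1+\|M\|.\tag{A.3}$$

### Conventions for increments

Let $\mathbb E_j$ denote conditional expectation given $u_1,\dots,u_j$, and call functions of these samples *predictable*. Given a small $\epsilon>0$ and a stopping time $J\le n$, we write

- $X=\mathcal O(\alpha)$ if $(\mathbb E_j|X|^q)^{1/q}\le C_qn^{c\epsilon}\alpha$ on $\{j<J\}$, for all $j$ and $q$;
- $X=\mathcal N(\alpha)$ ("nearly centered") if $X=\mathcal O(\alpha)$ and $\mathbb E_jX=\mathcal O(\alpha n^{-1/2})$.

Here $X$ depends on $u_1,\dots,u_{j+1}$, and matrices are measured in Frobenius norm. The letter $c$ always denotes an *absolute* constant, while $C$ and $C_q$ may depend on $\epsilon$. By Hölder's inequality, $\mathcal O$-bounds multiply. Any $\mathcal O(\alpha n^{-1/2})$ term is $\mathcal N(\alpha)$.

**Lemma A.1.** *Let $F$ be an adapted process of bounded dimension with $F_0=0$, and let $\alpha$ be deterministic. Suppose $n\Delta F=\Theta+\mathcal N(\alpha)$, with $|\Theta|\le C|F|$ on $\{j<J\}$. Then w.o.p. $\max_{j\le J}|F_j|\le n^{c\epsilon-1/2}\alpha$.*

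*Proof.* Split the $\mathcal N(\alpha)$ term into its conditional mean and a martingale difference. By Burkholder's inequality, the maximum of its partial sums up to $J$ has $L^q$ norm at most $C_qn^{c\epsilon+1/2}\alpha$. Markov's inequality and the discrete Gronwall lemma finish the proof. ∎

### Traces along the interpolation

Put $H^{[k]}=H(SH)^{k-1}$ and
$$\tau_k=\frac{\operatorname{Tr}(SH)^k}n=\frac{\operatorname{Tr}M^k}{n},\qquad e_k=\frac{u^\top H^{[k]}u}n-\tau_k,\qquad\mu_k=\frac{u^\top H^{[k]}u}D.$$
Thus $\mathbb E_je_k=0$. Define polynomials $P_k(\tau_2,\dots,\tau_k)$ by the formal identity
$$\sum_{k\ge1}P_k\,\frac{\zeta^k}k=f-\log(1+f),\qquad f=\sum_{a\ge1}\tau_{a+1}\zeta^a .$$
The first four are $P_1=0$, $P_2=\tau_2^2$, $P_3=3\tau_2\tau_3-\tau_2^3$ and $P_4=4\tau_2\tau_4+2\tau_3^2-4\tau_2^2\tau_3+\tau_2^4$. Let $\hat\tau_k$ solve $\hat\tau_k'=P_k(\hat\tau)$ with $\hat\tau_k(0)=\gamma_k$. Then
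$$\hat\tau_1=\gamma_1,\qquad\hat\tau_2=\frac\gamma\ell,\qquad\hat\tau_3=\frac{\gamma_3-\gamma^3t}{\ell^3},\qquad\hat\tau_4=\frac{\gamma_4-\gamma^4t+2\eta^2\vartheta}{\ell^4}.\tag{A.4}$$
For $k\ge3$ the equation is linear in $\hat\tau_k$. By induction, each $\hat\tau_k$ and its first two derivatives are bounded on $[0,1]$ in terms of $k$ and $\delta$.

**Proposition A.2.** *Simultaneously for all $j\le n$,*
$$\|H\|\prec1,\qquad\tau_k-\hat\tau_k\prec n^{-1}\ \ (k=1,2),\qquad\tau_k-\hat\tau_k\prec n^{-1/2}\ \ (k=3,4).$$
*Moreover, $\mathcal E_{\rm gen}=w_n^\top Sw_n$ w.o.p.*

*Proof.* Take a large even $m$ and $\epsilon=1/m$. Let $J$ be the first time at which $|\tau_1-\gamma_1|>n^{-1/2}$ or $|\tau_k-\hat\tau_k|>1$ for some $2\le k\le m$. Set $J=n$ if there is none.

*Bounds before $J$.* We have $\tau_k\le C$ for $k\le m$, so $\|M\|\le(n\tau_m)^{1/m}\le Cn^\epsilon$. Hence $\|H\|\le Cn^\epsilon$ by (A.3), and $\tau_{m+1},\tau_{m+2}\le Cn^{2\epsilon}$. For $k\ge2$,
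$$\|H^{[k]}\|_F\le\|H\|\,\|M^{k-1}\|_F\le\|H\|\min\{(n\tau_{2k-2})^{1/2},\ n\tau_{k-1}\}.$$
So (A.1) gives $e_k=\mathcal O(n^{-1/2})$ for $k\le m/2+1$, using the operator norm when $k=1$. It gives $e_k=\mathcal O(1)$ for $k\le m+2$.

Put $d=\tau_1-\gamma_1+e_1=\mathcal O(n^{-1/2})$. Then $d\ge-1$ and $D/n=\max\{1+d,1/2\}$, so
$$|n/D-1+d|\le2d^2.\tag{A.5}$$
Since $\mu_k=(\tau_k+e_k)\,n/D$, we obtain
$$\mu_k=\tau_k+\mathcal O(n^{-1/2})\ \ (k\le m/2+1),\qquad\mu_k=\tau_k+\mathcal N(1)\ \ (k\le m+2).\tag{A.6}$$

*One step.* The matrix determinant lemma gives
$$\det(I-\zeta S\tilde H)=\det(I-\zeta SH)\Big(1+\sum_{a\ge1}\mu_{a+1}\zeta^a\Big).$$
Taking logarithms, $\operatorname{Tr}(S\tilde H)^k-\operatorname{Tr}(SH)^k=-k\mu_{k+1}+P_k(\mu)$.

Passing from $\tilde H$ to $H^+$ maps each eigenvalue $\varkappa$ of $S\tilde H$ to $\varkappa/(1-\varkappa/n)$. This adds $\frac kn\operatorname{Tr}(S\tilde H)^{k+1}+O(\tau_{k+2}/n)$ to the trace. Monotonicity and convexity of $B\mapsto\operatorname{Tr}B^{k+1}$ on positive matrices, applied at $S^{1/2}HS^{1/2}$, give
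$$0\le\operatorname{Tr}(SH)^{k+1}-\operatorname{Tr}(S\tilde H)^{k+1}\le(k+1)\mu_{k+2}.$$
Therefore
$$n\Delta\tau_k=k(\tau_{k+1}-\mu_{k+1})+P_k(\mu)+\mathcal O(1/n),\qquad k\le m.\tag{A.7}$$

*Closing the estimates.* Each monomial of $P_k$ has the form $\prod_i\mu_{a_i+1}$ with $\sum_i a_i=k\le m$. All its factors but at most one therefore obey the first estimate in (A.6). Since $n^{c\epsilon-1/2}\le1$ for large $m$, multiplying these factors does not increase $c$. So $n\Delta\tau_k=P_k(\tau)+\mathcal N(1)$, with $c$ independent of $m$. Lemma A.1 applied to $(\tau_k-\hat\tau_k)_{k\le m}$ bounds this vector by $n^{c\epsilon-1/2}$ up to time $J$, w.o.p.

For $k=1,2$ we insert (A.5) into (A.7) and keep the first-order terms:
$$n\Delta\tau_1=\tau_2(\tau_1-\gamma_1)+\mathcal N(n^{-1/2}),\qquad n\Delta\tau_2=\tau_2^2+2(\tau_3-\tau_2^2)(\tau_1-\gamma_1)+\mathcal N(n^{-1/2}).$$
Lemma A.1 now bounds $(\tau_k-\hat\tau_k)_{k\le2}$ by $n^{c\epsilon-1}$.

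For large $m$, w.o.p. neither stopping condition is met at $J$. Thus $J=n$ and the bounds hold for all $j\le n$. Also $d\ge-1/2$ at every step w.o.p., which gives the last claim. Since $m$ is arbitrary, the proposition follows. ∎

### Increments of the minimizer

From now on $\epsilon$ is small and arbitrary. Let $J$ be the first time, capped at $n$, at which $|w|>n^\epsilon$ or one of the five bounds of Proposition A.2 is exceeded by a factor $n^\epsilon$. Put
$$G=HSH,\qquad H^\sharp=\ell G-\gamma H,\qquad g=\ell HSw,\qquad h=\gamma w-2g,\qquad s=\langle g,u\rangle .$$
At $j=0$, the linear forms defined by $w,g,h$ are $\bar r,\bar s,\bar h$, and $H=0\oplus I$, $G=0\oplus T$. By (A.1) and (A.5),
$$e_1,e_2=\mathcal O(n^{-1/2}),\quad \frac nD=1-e_1+\mathcal O(n^{-1}),\quad\ell\tau_2=\gamma+\mathcal O(n^{-1}),\quad\ell\mu_2=\gamma+\mathcal O(n^{-1/2}).\tag{A.8}$$

**Definition A.3.** An adapted vector process $a$ is *diffuse* if $a=\mathcal O(1)$, $\Delta a=\mathcal O(n^{-1/2})$, and $\langle b,\Delta a\rangle=\mathcal N(1/n)$ uniformly over predictable $b$ with $|b|\le1$. An adapted matrix process $P$ is *diffuse* if $\|P\|=\mathcal O(1)$, $\Delta P=\mathcal O(1)$, and $\operatorname{Tr}(A\Delta P)=\mathcal O(1/n)$ uniformly over predictable $A$ with $\|A\|_F\le1$.

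**Lemma A.4.** *The processes $w,g,h,H$ and $\ell G$ are diffuse, and $J=n$ w.o.p. Let $Q_0=w^\top Sw$, $Q_1=w^\top Sh$ and $Q_2=h^\top Sh$. W.o.p., for all $j$ and up to errors $n^{c\epsilon-1/2}$,*
$$\ell Q_0=\rho_0,\qquad\ell Q_1=\rho_1-2\eta\rho_0\vartheta,\qquad\ell Q_2=\rho_2+4(\nu\rho_0-\eta\rho_1)\vartheta+8\eta^2\rho_0\vartheta^2.\tag{A.9}$$

*Proof. Vectors.* By (A.2),
$$\tilde g:=\ell\tilde HS\tilde w=g-\frac{r\,\ell(G-\mu_2H)u+sHu}D .$$
Set $Y_w=rHu$ and $Y_g=rH^\sharp u+sHu$. Suppose $X=\mathcal O(n^{-3/2})$ is a scalar and $B$ is predictable with $\|B\|=\mathcal O(1)$. Then $XBu=\mathcal N(1/n)$: its norm is $\mathcal O(1/n)$, and its mean is bounded by testing against unit vectors and using (A.1). Hence (A.8) gives
$$\tilde w-w=-Y_w/n+\mathcal N(1/n),\qquad\tilde g-g=-Y_g/n+\mathcal N(1/n).\tag{A.10}$$
Expanding the inverse in (A.2), with $\ell^+=\ell-\gamma/n$, gives
$$w^+=\tilde w+\frac{\tilde g}{n\ell}+\mathcal O(n^{-2}),\qquad g^+=\tilde g+\frac1n\Big(2\tilde HS\tilde g-\frac\gamma\ell\tilde g\Big)+\mathcal O(n^{-2}).\tag{A.11}$$
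In the terms with prefactor $1/n$ the tildes can be dropped at cost $\mathcal O(n^{-3/2})$. Indeed, $\tilde g-g$ and $(\tilde H-H)Sg=-Hu\langle u,HSg\rangle/D$ are both $\mathcal O(n^{-1/2})$. Now $\mathbb E_jY_w=g/\ell$ and $\mathbb E_jY_g=2HSg-\gamma g/\ell$. Thus, for $a\in\{w,g,h\}$,
$$\Delta a=-\frac{Y_a-\mathbb E_jY_a}n+\mathcal N(1/n),\qquad Y_h:=\gamma Y_w-2Y_g=\langle h,u\rangle Hu-2rH^\sharp u.\tag{A.12}$$
By (A.1), these processes are diffuse.

*Matrices.* Let $W=uu^\top/D-S/n$ and $W'=\ell\mu_2uu^\top/D-\gamma S/n$. Expand (A.2) again, using $\tilde H-H=\mathcal O(1)$ and $\|S\|_F\le C\sqrt n$:
$$\Delta H=-HWH+\mathcal O(1/n),\qquad\Delta(\ell G)=-\ell(GWH+HWG)+HW'H+\mathcal O(1/n).$$
By (A.8), each of $nW$ and $nW'$ is a constant multiple of $uu^\top-S$ plus $Xuu^\top$, with a scalar $X=\mathcal O(n^{-1/2})$. For predictable $A$ we have $u^\top Au=\mathcal O(\sqrt n\|A\|_F)$. Thus $W$ and $W'$ are $\mathcal O(1)$, and their traces against $A$ are $\mathcal O(\|A\|_F/n)$. So $H$ and $\ell G$ are diffuse.

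*Inner products.* For $a,a'\in\{w,h\}$ and $B\in\{I,S\}$, (A.12) gives
$$n\Delta\langle a,Ba'\rangle=n^{-1}\langle Y_a,BY_{a'}\rangle+\mathcal N(1).$$
Each term in $n^{-1}\langle Y_a,BY_{a'}\rangle$ is a product of two linear forms and a quadratic form $u^\top Au/n$ with $\|A\|=\mathcal O(1)$. Replacing the quadratic form by its mean costs $\mathcal O(n^{-1/2})$. Replacing the product of linear forms by its mean then costs $\mathcal N(1)$.

For $B=S$ the matrices $A$ are $HSH$, $HSH^\sharp$ and $H^\sharp SH^\sharp$. The corresponding means are $\tau_2$, $\ell\tau_3-\gamma\tau_2$ and $\ell^2\tau_4-2\gamma\ell\tau_3+\gamma^2\tau_2$. By (A.4) these equal $\gamma/\ell$, $\eta/\ell^2$ and $(\nu+2\eta^2\vartheta)/\ell^2$, up to $\mathcal O(n^{-1/2})$. Hence, up to $\mathcal N(1)$,
$$n\Delta Q_0=\frac\gamma\ell Q_0,\qquad n\Delta Q_1=\frac\gamma\ell Q_1-\frac{2\eta}{\ell^2}Q_0,\qquad n\Delta Q_2=\frac\gamma\ell Q_2-\frac{4\eta}{\ell^2}Q_1+\frac{4(\nu+2\eta^2\vartheta)}{\ell^2}Q_0 .$$
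The functions in (A.9) solve the corresponding linear differential equations, whose coefficients are bounded. Lemma A.1 proves (A.9) up to time $J$. In particular $Q_0\le C$ there, w.o.p.

For $B=I$ we get $n\Delta|w|^2=Q_0\,n^{-1}\operatorname{Tr}SH^2+\mathcal N(1)$, and $n^{-1}\operatorname{Tr}SH^2\le\|H\|\tau_1\le2n^\epsilon$. So w.o.p. $|w|^2\le Cn^\epsilon<n^{2\epsilon}$ up to time $J$. Together with Proposition A.2, this gives $J=n$ w.o.p. ∎

### Conserved fourth-order quantities

Define the deterministic forms $\mathcal C(A,B)=\operatorname{Cov}(u^\top Au,u^\top Bu)$ and
$$\mathcal K(a_1,a_2,a_3,a_4)=\mathcal C(a_1a_2^\top,a_3a_4^\top)-(a_1^\top Sa_3)(a_2^\top Sa_4)-(a_1^\top Sa_4)(a_2^\top Sa_3).$$
The form $\mathcal K$ is the fourth moment minus its three pairings, so it is symmetric.

**Lemma A.5.** *Let $u$ be any random vector satisfying (A.1). Let $a_1,\dots,a_4$ and $P$ be diffuse, for any filtration and stopping time $J\le n$. Then w.o.p., up to time $J$,*

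- *$\mathcal K(a_1,a_2,a_3,a_4)$ stays within $n^{c\epsilon-1/2}$ of its initial value;*
- *$\mathcal C(a_1a_2^\top,P)$ stays within $n^{c\epsilon}$ of its initial value.*

*Proof.* Let $L$ be a predictable linear map into a Euclidean space. Apply Definition A.3 to each coordinate of $L$, and sum the squares by Minkowski's inequality. This gives
$$L\Delta a_i=\mathcal O(\|L\|_{\rm HS}/n),\qquad L\Delta P=\mathcal O(\|L\|_{\rm HS}/n),\tag{$*$}$$
where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

By (A.1) and Cauchy–Schwarz, $|\mathcal C(A,B)|\le C\|A\|_F\min\{\|B\|_F,\sqrt n\|B\|\}$. By duality, the matrices representing $\mathcal C(a_1a_2^\top,\cdot)$ and $\mathcal K(a_1,a_2,\cdot,\cdot)$ have Frobenius norm at most $C|a_1||a_2|$. The matrix $L_P$ representing $\mathcal C(\cdot,P)$ has Frobenius norm at most $C\sqrt n\|P\|$.

Expand $\Delta\mathcal K$ by multilinearity.

- A term with one increment is $\mathcal N(1/n)$, by definition.
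- A term with two increments has the form $\langle\Delta a_i,L\Delta a_{i'}\rangle$, with $\|L\|_F=\mathcal O(1)$ by symmetry of $\mathcal K$. It is $\mathcal O(n^{-3/2})$ by $(*)$.
- Terms with three or four increments are $\mathcal O(n^{-3/2})$.

Hence $n\Delta\mathcal K=\mathcal N(1)$, and Lemma A.1 gives the first claim.

The increment of $\mathcal C(a_1a_2^\top,P)$ consists of the following terms, up to exchanging $a_1$ and $a_2$.

- $\mathcal C(\Delta a_1\,a_2^\top,P)=\langle\Delta a_1,L_Pa_2\rangle=\mathcal N(n^{-1/2})$.
- $\mathcal C(a_1a_2^\top,\Delta P)=\mathcal O(1/n)$, by definition.
- $\mathcal C(\Delta a_1\Delta a_2^\top,P)=\langle\Delta a_1,L_P\Delta a_2\rangle=\mathcal O(1/n)$, by $(*)$.
- $|\mathcal C(\Delta a_1\Delta a_2^\top,\Delta P)|\le C|\Delta a_1||\Delta a_2|\|\Delta P\|_F=\mathcal O(1/n)$.
- $\mathcal C(\Delta a_1\,a_2^\top,\Delta P)=\langle\Delta a_1,L\Delta P\rangle$, where $LA=\operatorname{Cov}(u\langle a_2,u\rangle,\,u^\top Au)$ with $a_2$ held fixed.

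In the last term, Cauchy–Schwarz in each coordinate gives $\|L\|_{\rm HS}^2\le C\,\mathbb E[|u|^2\langle a_2,u\rangle^2]\le Cn|a_2|^2$. So this term is also $\mathcal O(1/n)$, by $(*)$. Hence $n\Delta\mathcal C=\mathcal N(\sqrt n)$, and Lemma A.1 gives the second claim. ∎

### Martingale expansion of the test error

Let $X_{j+1}=\langle w,u\rangle\langle h,u\rangle-Q_1$. This is a martingale difference, and $X_{j+1}=\mathcal O(1)$. Define
$$\mathsf v(t)=\chi+\ell^{-2}\big[\rho_0\rho_2+\rho_1^2+(4\nu\rho_0^2-8\eta\rho_0\rho_1)\vartheta+12\eta^2\rho_0^2\vartheta^2\big].$$
Since $d\vartheta=\ell^{-2}dt$ and $\vartheta(1)=U$, we have $\int_0^1\mathsf v=\sigma^2/U^2$.

**Proposition A.6.** *W.o.p., $|\mathbb E_jX_{j+1}^2-\mathsf v(j/n)|\le n^{c\epsilon-1/2}$ for all $j<n$, and*
$$\Big|\mathcal E_{\rm gen}-\mathcal E^{\rm rmt}_{\rm gen}-\frac\beta{\sqrt n}-\frac Un\sum_{j\le J}X_j\Big|\le n^{c\epsilon-1}.\tag{A.13}$$

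*Proof.* We have $\mathbb E_jX_{j+1}^2=\mathcal K(w,h,w,h)+Q_0Q_2+Q_1^2$, and the first term starts at $\chi$. Lemmas A.4 and A.5 give the first claim.

For the second, (A.10) implies $\tilde w^\top S\tilde g=w^\top Sg+\mathcal O(1/n)$, and $w^\top Sg=\mathbb E_j[rs]$. So (A.2) and (A.11) give
$$\Delta Q_0=-\frac{2rs}{\ell D}+\frac{nr^2(\tau_2+e_2)}{D^2}+\frac{2\,\mathbb E_j[rs]}{n\ell}+\mathcal O(n^{-2}).$$
Also $\Delta(\ell Q_0)=\ell\Delta Q_0-\gamma Q_0^+/n$ and $Q_0^+=\mathbb E_jr^2+\mathcal O(1/n)$. Inserting (A.8),
$$n\Delta(\ell Q_0)=X_{j+1}+Z+\mathcal O(1/n),\qquad Z=\ell e_2r^2+2e_1(rs-\gamma r^2)=\mathcal O(n^{-1/2}).$$
Thus $n\Delta(\ell Q_0)=X_{j+1}+\mathbb E_jZ+\mathcal N(n^{-1/2})$, where
$$n\,\mathbb E_jZ=\mathcal C(ww^\top,\ell G)+2\,\mathcal C\big(w(g-\gamma w)^\top,H\big).$$
At $j=0$ this equals $\sqrt n\beta/U$. By Lemma A.5 it moves by at most $n^{c\epsilon}$. Sum over $j$, using Lemma A.1 for the $\mathcal N$ term. W.o.p. $J=n$, and $\ell Q_0$ runs from $\rho_0$ to $\mathcal E_{\rm gen}/U$. This proves (A.13). ∎

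**Lemma A.7.** *The bounds (6) hold, $\mathsf v\ge0$, and $\mathsf v(t)\ge C^{-1}\int_0^1\mathsf v$ for $t\ge1/2$.*

*Proof.* We have $n\eta=\operatorname{Tr}T(T^2-\gamma T)$ and $n\nu=\operatorname{Tr}(T^2-\gamma T)^2$, so $\eta^2\le\gamma\nu$. Put $a=\gamma\vartheta$ and $b=\eta\rho_0/\gamma$, so that $1/\ell=1+a$ and $\gamma b^2\le\nu\rho_0^2$. Differentiating and completing a square,
$$\ell^3\mathsf v'(t)=2\gamma(\rho_0\rho_2-\rho_1^2)+4\gamma\big(\rho_1-(1+3a)b\big)^2+12\gamma a(1+a)b^2+4(1+3a)(\nu\rho_0^2-\gamma b^2).$$
All four terms are nonnegative, and the last two sum to at least $12a\nu\rho_0^2$. So $\mathsf v'(t)\ge12\gamma\nu\rho_0^2t$. Since $\mathsf v(0)=\operatorname{Var}(\bar r\bar h)\ge0$, we get $\int_0^1\mathsf v\ge2\gamma\nu\rho_0^2$, which is the first bound in (6).

At most $n/\gamma$ eigenvalues $t_i$ of $T$ exceed $\gamma$. Keeping only those and using Cauchy–Schwarz,
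$$\gamma(1-\gamma_1)=\frac1n\sum_it_i(t_i-\gamma)\le\sqrt{\nu/\gamma}.$$
This is the second bound.

Finally, $\mathsf v$ is a polynomial of degree at most four in $\vartheta$. Its supremum norm over $\vartheta\in[0,1/\delta]$ is at most $C$ times that over $\vartheta\in[0,1/2]$. The last claim follows because $\mathsf v$ is nonnegative and nondecreasing on $[0,1]$, and $\vartheta\ge t$. ∎

### Gaussian coupling

We use two published martingale estimates.

*Freedman's inequality.* If a martingale starting at zero has increments bounded by $\alpha$ and conditional variances summing to at most $V$, its final value is $O_\prec(\sqrt V+\alpha)$.

*Cramér expansion* [21, Theorems 2.1 and 2.2]. Suppose the increments are bounded by $\alpha\le1/2$ and the conditional variances sum to exactly $1$. Let $\Xi$ be the final value and $\Phi$ the standard normal distribution function. For absolute constants $C,\alpha_0>0$,
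$$\Big|\log\frac{\mathbb P(\pm\Xi>x)}{1-\Phi(x)}\Big|\le C\alpha\big(x^3+(1+x)|\log\alpha|\big),\qquad0\le x\le\alpha_0/\alpha.\tag{A.14}$$

*Proof of Theorem 3.1.* Lemma A.7 gives (6). The stopped sum in (A.13) has mean zero and polynomially bounded $L^2$ norm. Taking expectations, with Cauchy–Schwarz on the exceptional event, gives (7).

For (5), put $\varsigma=\sigma/U$ and $\Lambda=n^{c_0\epsilon}$, where $c_0$ is a large absolute constant. By (A.13) it suffices to construct $\xi$ such that w.o.p.
$$\Big|\sum_{j\le n}X_j-\varsigma\sqrt n\,\xi\Big|\le\frac{C\Lambda^3}{\max\{\varsigma,n^{-1/4}\}}.\tag{A.15}$$
Letting $\epsilon$ tend to zero slowly enough with $n$ then yields one coupling that works for every exponent.

*Truncation.* Let $\mathsf v_j$ be the average of $\mathsf v$ over $[(j-1)/n,j/n]$, so that $\sum_j\mathsf v_j=n\varsigma^2$. For $j\le J$, replace $X_j$ by $X_j\mathbf 1_{|X_j|\le\Lambda/2}$ minus its conditional mean. Since $X_j=\mathcal O(1)$, this changes the conditional variance $V_j$ by at most $n^{-10}$, and w.o.p. changes $X_j$ by at most $n^{-10}$.

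If $j>J$ or $|V_j-\mathsf v_j|>\Lambda n^{-1/2}$, use instead $\sqrt{\mathsf v_j}$ times an independent fair sign. This event is known at time $j-1$, and by Proposition A.6 w.o.p. it never occurs. We may therefore assume that, surely,
$$|X_j|\le\Lambda,\qquad|V_j-\mathsf v_j|\le\Lambda n^{-1/2}.$$

*Small variance.* Suppose $\varsigma\le\Lambda n^{-1/4}$. Then $\sum_jV_j\le2\Lambda^2\sqrt n$. By Freedman's inequality, both terms on the left of (A.15) are w.o.p. at most $C\Lambda^2n^{1/4}$, for any standard Gaussian $\xi$. This proves (A.15).

*Making the variance exact.* Suppose $\varsigma>\Lambda n^{-1/4}$, and let $n_1=\lceil n/2\rceil$. Put $\hat X_j=X_j$ for $j\le n_1$, and for $j>n_1$ put
$$\hat X_j=X_j\sqrt{\frac{\mathsf v_j+d}{V_j}},\qquad d=\frac1{n-n_1}\sum_{i\le n_1}(\mathsf v_i-V_i).$$
For $j>n_1$, Lemma A.7 gives $\mathsf v_j\ge\varsigma^2/C$, while $|d|\le2\Lambda n^{-1/2}$. So the square root is well defined, is known at time $j-1$, and differs from $1$ by at most $C\Lambda n^{-1/2}\varsigma^{-2}\le C/\Lambda$. The conditional variances of the $\hat X_j$ sum to exactly $n\varsigma^2$.

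The differences $X_j-\hat X_j$ are bounded by $C\Lambda/\varsigma$, and their conditional variances sum to at most $C\Lambda^2/\varsigma^2$. By Freedman's inequality, w.o.p.
$$\Big|\sum_j(X_j-\hat X_j)\Big|\le C\Lambda^2/\varsigma .$$

*Quantile coupling.* Apply (A.14) to $\Xi=\sum_j\hat X_j/(\varsigma\sqrt n)$, with $\alpha=2\Lambda/(\varsigma\sqrt n)\in[n^{-1/2},2n^{-1/4}]$. Let $F$ be the distribution function of $\Xi$. The Gaussian hazard rate is bounded below on $[-1,\infty)$, so
$$\Phi(x-\alpha')\le F(x)\le\Phi(x+\alpha')\quad\text{for }|x|\le2\log n,\qquad\alpha'=C\alpha\log^3n .$$
On an extended space choose a standard Gaussian $\xi$ with $\Xi=F^{-1}(\Phi(\xi))$. On the overwhelming event $|\xi|\le\log n$ we get $|\Xi-\xi|\le2\alpha'$. Multiplied by $\varsigma\sqrt n$, this error is at most $C\Lambda\log^3n$. Since $\varsigma\le C$, (A.15) follows. ∎

## Appendix B: Lipschitz feature models

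We use the Hanson–Wright inequality of [22] in the following form. A centered Lipschitz-concentrated vector $\zeta$ satisfies $\|\zeta^\top A\zeta-\mathbb E\,\zeta^\top A\zeta\|_{L^q}\le C_q\|A\|_F$. Expanding around the mean extends this to $|\mathbb E\zeta|\le1$.

*Proof of Proposition 2.5.* In both cases of Definition 2.4 we have $\Omega+\kappa\succeq I/C$, because $\kappa\ge\lambda$. Hence $z$ is Lipschitz-concentrated, and $|\mathbb Ez|\le1$ because $T\preceq I$. Assumption 2.2 follows, since $\|A\|_F\le\sqrt p\,\|A\|$.

For Assumption 2.3, if $p/n\le1-1/C$ we use $\gamma\le p/n$. Otherwise $\kappa$ is bounded below. This is clear in case (a), and in case (b) it follows from $1\ge\gamma_1\ge(p/n)/(1+C\kappa)$. The covariance of $x$ is bounded, so all eigenvalues of $\Omega$ but one are at most some constant $C'$. Therefore $\gamma\le1/n+C'/(C'+\kappa)$, which is bounded away from $1$.

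Next suppose $\Omega^{-1/2}x$ is Lipschitz-concentrated. Since $z=T^{1/2}\Omega^{-1/2}x$, Assumption 2.2 follows from
$$\|T^{1/2}AT^{1/2}\|_F\le\min\{\|A\|_F,\ \|T\|_F\|A\|\},\qquad\|T\|_F^2=n\gamma\le n .$$
Finally, $|\mathbb E[zy]|\le\|y\|_{L^2}$, so Assumption 2.2 gives $\|\bar r\|_{L^q}\le\|y\|_{L^q}+C_q\|y\|_{L^2}$. ∎

*Proof of Corollary 3.2.* Let $X=(x_1,\dots,x_n)$, $Y=X/\sqrt n$, $B=(YY^\top+\lambda)^{-1}Y$ and $N=B^\top\Omega B$. The noise adds $B\varepsilon/\sqrt n$ to $\hat\theta$. So $\mathbb E_\varepsilon\mathcal E_{\rm gen}$ is the test error for clean labels plus $n^{-1}\operatorname{Tr}\Sigma N$. Theorem 3.1 applies to the clean problem by Proposition 2.5.

The matrices $(YY^\top+\lambda)^{-1}$, $B$ and $Y^\top B$ have bounded norm. Differentiating shows that $Y\mapsto N$ is $C$-Lipschitz in Frobenius norm. Hence $n^{-1}\operatorname{Tr}\Sigma N$ is $C/n$-Lipschitz in $X$, and it lies within $O_\prec(1/n)$ of its mean.

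By exchangeability $\mathbb EN=aI+b\mathbf 1\mathbf 1^\top$, and $\|N\|\le C$ forces $|b|\le C/n$. So that mean is $a\,n^{-1}\operatorname{Tr}\Sigma+O(1/n)$. To identify $a$, take labels that are fair signs independent of $x$. Their test error is bounded and has expectation $1+a+b$, while $\rho_0=1$ and $\beta=0$. By (7), $a=U-1+O(n^{-1+\epsilon})$, and $U-1=\gamma U$. This proves the expansion.

It remains to bound $\sigma$ from below when $\operatorname{Tr}\Omega\ge n/C$ and $\mathbb Ey^2\ge1/C$. Since $\lambda\le\kappa\le\lambda+n^{-1}\operatorname{Tr}\Omega$, we have $\kappa\asymp1$. Hence $\gamma_1$, $1-\gamma_1=\lambda/\kappa$ and $1-\|T\|$ are bounded below. So are $\gamma\ge(n/p)\gamma_1^2$ and $\rho_0\ge(1-\|T\|)^2\,\mathbb Ey^2$. By (6), $\sigma\ge1/C$, and the remainder in (5) is $O_\prec(1/n)$. ∎
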